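# A Short Martingale Proof of the Convergence of Off-Policy LSTD(λ)

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the off-policy least squares temporal difference algorithm, LSTD(λ), for discounted Markov decision processes with finitely many states and actions. Yu (2010) proved that the sample averages formed by the algorithm converge almost surely, provided that the behavior chain is irreducible and can make every transition of the target chain. We give a short proof of this theorem under the same assumptions. Convergence follows from one algebraic identity and one moment bound, with no truncation, no coupling and no ergodic theory beyond finite Markov chains. The argument also gives a polynomial rate of convergence and recovers Yu's ergodicity theorem for the joint process of states and traces.

## 1. Overview

In off-policy evaluation, one estimates the cost of a target policy from a trajectory generated by a different, behavior policy. Let $\mathcal I=\{1,\dots,n\}$ index the state-action pairs of a Markov decision process with discount factor $\alpha\in[0,1)$. The behavior and target policies induce transition matrices $P$ and $Q$ on $\mathcal I$. We assume that $P$ is irreducible and that $q_{ij}=0$ whenever $p_{ij}=0$.

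Along a trajectory $(i_0,i_1,\dots)$ of $P$, put $\rho_t=q_{i_{t-1}i_t}/p_{i_{t-1}i_t}$. Given feature vectors $\phi(i)\in\Re^{n_r}$, transition costs $g(i,j)$ and $\lambda\in[0,1]$, the off-policy LSTD(λ) algorithm (Bertsekas & Yu, 2009) computes the traces

$$Z_t=\lambda\alpha\rho_tZ_{t-1}+\phi(i_t).$$

It keeps running averages $b_t$ of $Z_t\,g(i_t,i_{t+1})$ and $C_t$ of $Z_t\big(\alpha\rho_{t+1}\phi(i_{t+1})-\phi(i_t)\big)'$, and it solves $C_tr+b_t=0$. The question is whether $b_t$ and $C_t$ converge almost surely to the coefficients of the projected Bellman equation.

Nedić & Bertsekas (2003) proved convergence for $P=Q$, and Bertsekas & Yu (2009) for $\lambda\alpha\max_{i,j}q_{ij}/p_{ij}<1$. In both cases the traces are bounded. In general they can be almost surely unbounded and have unbounded variance. The general case is the main theorem of (Yu, 2010), Theorem 3 there. Its proof has five stages:

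1. Truncated traces and stochastic approximation theory give convergence in mean, which identifies the limit.
2. The theory of e-chains gives a unique invariant probability measure $\pi$ for $\{(i_t,Z_t)\}$.
3. The averaged quantities are shown to be integrable under $\pi$.
4. The ergodic theorem for stationary processes gives convergence from $\pi$-almost every starting point.
5. A coupling of traces extends this to every starting point.

The journal version (Yu, 2012) uses weak Feller chains in place of e-chains, and the analyses of related algorithms in (Yu, 2015; Yu et al., 2018) follow it. Later work such as (Liu et al., 2025) relies on the resulting law of large numbers. These are the simplest proofs we know of in the literature.

Our convergence proof uses none of the five stages. We write each averaged term as a function of the finite chain, plus a telescoping difference, plus a martingale difference. The first part has exactly the required mean. The other two are no larger than a constant times the traces. They average to zero because the traces always have a bounded moment of some order greater than one. Yu's theorem also expresses the limit as an expectation under $\pi$, and we obtain this afterwards by writing $\pi$ down and taking expectations in the same identity.

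The ingredients are classical. Splitting a sum into a martingale and a telescoping part goes back to Gordin (1969). In stochastic approximation it is the Poisson equation method (Benveniste et al., 1990), which underlies the on-policy analysis of Tsitsiklis & Van Roy (1997). Our identity is an explicit instance, related to the equivalence of the forward and backward views of TD(λ) (Sutton & Barto, 1998). The moment bound adapts a standard estimate for random linear recursions (Vervaat, 1979), and martingale strong laws under moments of order between one and two appear in (Chow, 1965). What we add is the observation that these tools suffice for the general off-policy case.

The series that defines $\pi$ is the usual stationary solution of a random linear recursion (Brandt, 1986); for its use with traces, see (Tsitsiklis & Van Roy, 1997; Yu, 2017). Yu (2015) also gives a direct existence proof for the invariant measure. One could use the series to shorten the earlier argument, but stages 4 and 5 would remain, and they provide no rate.

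Section 2 fixes the notation, Section 3 states the results, and Section 4 proves them. The entire proof of the main theorem is in Section 4.1.

## 2. Notation and Specifications

We use the formulation of (Yu, 2010), which treats $b_t$ and $C_t$ together. Fix $\beta\in[0,1)$ and a vector-valued function $\psi$ on $\mathcal I\times\mathcal I$. Write $\phi_t=\phi(i_t)$ and $\psi_t=\psi(i_t,i_{t+1})$. For $t\ge1$, let

$$Z_t=\beta\rho_tZ_{t-1}+\phi_t,\tag{1}$$

$$G_t=\Big(1-\frac1{t+1}\Big)G_{t-1}+\frac1{t+1}Z_t\psi_t'=\frac1{t+1}\Big(G_0+\sum_{k=1}^tZ_k\psi_k'\Big).\tag{2}$$

An *initial condition* consists of arbitrary fixed values of $Z_0$ and $G_0$ and an arbitrary distribution for $i_0$.

**Assumption 1.** *$P$ and $Q$ are stochastic matrices on the finite set $\mathcal I$, $P$ is irreducible, and $p_{ij}=0$ implies $q_{ij}=0$.*

Let $\xi$ be the invariant distribution of $P$, and let $\Xi_p=\operatorname{diag}(\xi)$. Let $\Phi$ and $\Psi$ be the matrices with $i$th rows $\phi(i)'$ and $\sum_jp_{ij}\psi(i,j)'$, respectively. Define

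$$V=\sum_{m=0}^\infty\beta^mQ^m\Psi,\qquad\text{so that}\qquad V=\Psi+\beta QV.\tag{3}$$

Denote the $i$th row of $V$ by $v(i)'$, and write $v_t=v(i_t)$. The intended limit of $G_t$ is

$$G^*=\Phi'\,\Xi_pV=\sum_i\xi_i\,\phi(i)v(i)'.\tag{4}$$

For LSTD(λ), take $\beta=\lambda\alpha$. The choice $\psi(i,j)=g(i,j)$ gives $G_t=b_t$, and the choice $\psi(i,j)=\alpha\frac{q_{ij}}{p_{ij}}\phi(j)-\phi(i)$ gives $G_t=C_t$ (with $0/0=0$). The corresponding values of $G^*$ are the coefficients $\bar b$ and $\bar C$ of the projected Bellman equation $\bar Cr+\bar b=0$.

The norm $\|\cdot\|$ of a vector or matrix is its largest entry in absolute value, and $c$ denotes a finite deterministic constant whose value may change. Let $\bar\rho=\max_{i,j}q_{ij}/p_{ij}$ and $\mathcal F_t=\sigma(Z_0,i_0,\dots,i_t)$. By Assumption 1, for any function $u$ on $\mathcal I$,

$$E[\rho_{t+1}u(i_{t+1})\mid\mathcal F_t]=\sum_jq_{i_tj}\,u(j).\tag{5}$$

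In particular $E[\rho_{t+1}\mid\mathcal F_t]=1$, so any product of consecutive ratios has mean one.

We use two textbook laws of large numbers, applied entrywise to matrices.

**(F1)** For an irreducible finite chain with any initial distribution, and any function $u$ on $\mathcal I$, we have $\frac1t\sum_{k=1}^tu(i_k)\to\sum_i\xi_iu(i)$ almost surely (a.s.) [(Norris, 1997), Theorem 1.10.2].

**(F2)** Let $D_k$ be square integrable and $\mathcal F_{k+1}$-measurable, with $E[D_k\mid\mathcal F_k]=0$, and let $\nu>0$. If $\sum_kk^{-2\nu}E[D_k^2\mid\mathcal F_k]<\infty$ a.s., then $t^{-\nu}\sum_{k=1}^tD_k\to0$ a.s. [(Hall & Heyde, 1980), Theorem 2.18].

For completeness we recall why (F2) holds. In the series $\sum_kk^{-\nu}D_k$, keep the $k$th term only if $\sum_{l\le k}l^{-2\nu}E[D_l^2\mid\mathcal F_l]\le N$. The result is an $L^2$-bounded martingale, so it converges a.s. On almost every path, no term is dropped once the integer $N$ is large enough. Kronecker's lemma then gives the claim.

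## 3. Main Results

### 3.1. Convergence of the Iterates

The following statement contains Theorem 3 of (Yu, 2010).

**Theorem 1.** *Let Assumption 1 hold.*

*(a) For every initial condition, the iterates (2) satisfy $G_t\to G^*$ almost surely.*

*(b) The Markov chain $\{(i_t,Z_t)\}$ has exactly one invariant probability measure $\pi$. With $E_\pi$ denoting expectation for the chain started from $\pi$, we have $E_\pi\|Z_0\|<\infty$ and $G^*=E_\pi[Z_0\psi(i_0,i_1)']$.*

Thus $b_t\to\bar b$ and $C_t\to\bar C$ a.s. for every $\lambda\in[0,1]$. If $\bar C$ is invertible, then almost surely $C_t$ is eventually invertible and the LSTD(λ) solution $-C_t^{-1}b_t$ tends to $-\bar C^{-1}\bar b$.

Changing one exponent in the proof gives a rate.

**Proposition 1.** *Let Assumption 1 hold, and let $\kappa\in[0,1/2)$ satisfy $\beta\bar\rho^{\,\kappa}<1$. Then for every initial condition, $t^\kappa(G_t-G^*)\to0$ almost surely.*

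Since $\beta<1$, every sufficiently small $\kappa>0$ is admissible.

### 3.2. Ergodicity of the State-Trace Chain

Let $X_t=(i_t,Z_t)$, a Markov chain on $S=\mathcal I\times\Re^{n_r}$, and let $K$ be its transition operator. The chain is called an *e-chain* if, for each continuous $f$ with compact support, the family $\{K^mf\}_{m\ge0}$ is equicontinuous on compact sets.

The next result is Theorem 2 of (Yu, 2010). It plays no part in our proof of Theorem 1, but it follows by the same method.

**Theorem 2.** *Under Assumption 1, $\{X_t\}$ is an e-chain. For every initial condition, with probability one, the empirical distribution of $X_1,\dots,X_t$ converges weakly to $\pi$.*

The other results of (Yu, 2010), on convergence in mean for general stepsizes, zero-one laws and unboundedness of the traces, are neither used nor reproved here.

## 4. Details of Analysis

### 4.1. Proof of Theorem 1

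We need one estimate on the traces.

**Lemma 1.** *Under Assumption 1, for every initial condition, $\sum_{t\ge1}\|Z_t\|^2/t^2<\infty$ almost surely.*

*Proof.* Since $\beta<1$, we can choose $s\in(1,2]$ with $\theta=\beta\bar\rho^{\,1-1/s}<1$. By (5),

$$E[\rho_t^s\mid\mathcal F_{t-1}]\le\bar\rho^{\,s-1}E[\rho_t\mid\mathcal F_{t-1}]=\bar\rho^{\,s-1}.$$

Minkowski's inequality applied to (1) therefore gives

$$\big(E\|Z_t\|^s\big)^{1/s}\le\theta\,\big(E\|Z_{t-1}\|^s\big)^{1/s}+\max_i\|\phi(i)\|.$$

Hence $\sup_tE\|Z_t\|^s<\infty$. As $s>1$, the series $\sum_t(\|Z_t\|/t)^s$ has finite mean, so it is a.s. finite. Its terms are then eventually less than one, so it remains finite when the exponent $s$ is raised to 2. ∎

*Proof of (a).* Consider the temporal difference

$$\delta_t=\psi_t+\beta\rho_{t+1}v_{t+1}-v_t.$$

It is a function of $(i_t,i_{t+1})$, so $\|\delta_t\|\le c$. By (3) and (5), $E[\delta_t\mid\mathcal F_t]=0$. Multiply $\delta_t'$ on the left by $Z_t$ and substitute $\beta\rho_{t+1}Z_t=Z_{t+1}-\phi_{t+1}$. This gives the identity

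$$Z_t\psi_t'=\phi_{t+1}v_{t+1}'+\big(Z_tv_t'-Z_{t+1}v_{t+1}'\big)+Z_t\delta_t'.\tag{6}$$

Summing and using (2),

$$(t+1)G_t=\sum_{k=2}^{t+1}\phi_kv_k'+\big(G_0+Z_1v_1'-Z_{t+1}v_{t+1}'\big)+\sum_{k=1}^tZ_k\delta_k'.\tag{7}$$

Divide by $t+1$. Almost surely, the three terms behave as follows.

- The first tends to $G^*$, by (F1) and (4).
- The second tends to zero, since Lemma 1 implies $Z_t/t\to0$.
- The third tends to zero, by Lemma 1 and (F2) with $\nu=1$. Indeed, each entry of $Z_k\delta_k'$ takes finitely many values, and given $\mathcal F_k$ it has mean zero and second moment at most $c\|Z_k\|^2$.

Hence $G_t\to G^*$ a.s. ∎

*Proof of (b).* Take a stationary chain $\{i_t\}$ indexed by all integers, and set

$$Z_t^*=\sum_{m=0}^\infty\beta^m\rho_t\rho_{t-1}\cdots\rho_{t-m+1}\,\phi_{t-m},\tag{8}$$

where an empty product equals one. The $m$th term has expected norm at most $c\beta^m$, so the series converges absolutely a.s. and $E\|Z_t^*\|<\infty$. The process $(i_t,Z_t^*)$ is stationary and satisfies (1), and $Z_t^*$ depends only on the states up to time $t$. The law $\pi$ of $(i_0,Z_0^*)$ is therefore invariant.

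For uniqueness, start the chain from any invariant probability measure $\tilde\pi$. Its first marginal is invariant for $P$, so it equals $\xi$. Iterating (1),

$$Z_t=\beta^t\rho_t\cdots\rho_1Z_0+\sum_{m=0}^{t-1}\beta^m\rho_t\cdots\rho_{t-m+1}\,\phi_{t-m}.$$

The first term tends to zero in probability, because the nonnegative coefficient of $Z_0$ has mean $\beta^t$. By stationarity of $\{i_t\}$, the pair formed by $i_t$ and the sum has the same law as the pair formed by $i_0$ and the sum of the first $t$ terms of $Z_0^*$. So $(i_t,Z_t)$ converges in distribution to $\pi$. Its law is $\tilde\pi$ for every $t$, whence $\tilde\pi=\pi$.

Finally, apply $E_\pi$ to (6) at $t=0$. All terms are integrable. The difference in parentheses has mean zero by invariance, and $Z_0\delta_0'$ has mean zero by conditioning on $\mathcal F_0$. This leaves $E_\pi[Z_0\psi_0']=E_\pi[\phi_1v_1']=G^*$. ∎

### 4.2. Proof of Proposition 1

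By the conditions on $\kappa$, the exponent $s$ in the proof of Lemma 1 can be chosen with $1-1/s>\kappa$. Put $\nu=1-\kappa$, so that $\nu s>1$ and $\nu>1/2$. That proof, with $t^\nu$ in place of $t$, gives $\sum_t\|Z_t\|^2/t^{2\nu}<\infty$ a.s. As before, the last two terms of (7) are then $o(t^\nu)$ a.s.

For the first term, let $u(i)$ be a fixed entry of $\phi(i)v(i)'-G^*$, so that $\sum_i\xi_iu(i)=0$. By irreducibility $I-P$ has rank $n-1$, and its range consists of the vectors orthogonal to $\xi$. Thus $u=w-Pw$ for some $w$, and

$$u(i_k)=\big(w(i_k)-w(i_{k+1})\big)+\big(w(i_{k+1})-(Pw)(i_k)\big).$$

The first difference has bounded partial sums. The second is a bounded martingale difference, whose partial sums are $o(t^\nu)$ a.s. by (F2). Hence $(t+1)(G_t-G^*)=o(t^\nu)$ a.s. ∎

### 4.3. Proof of Theorem 2

For $f:S\to\Re$, let $\operatorname{Lip}(f)$ be the largest of the Lipschitz constants of the functions $f(i,\cdot)$. From

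$$Kf(i,z)=\sum_{j:\,p_{ij}>0}p_{ij}\,f\Big(j,\ \beta\tfrac{q_{ij}}{p_{ij}}z+\phi(j)\Big)$$

we get $\operatorname{Lip}(Kf)\le\beta\operatorname{Lip}(f)$. So $\{K^mf\}$ is equicontinuous when $f$ is Lipschitz. A continuous function with compact support is a uniform limit of Lipschitz functions, and $K$ does not increase the supremum norm. The e-chain property follows.

Now fix a Lipschitz function $f$ and define

$$h(i,z)=\sum_{m=0}^\infty\big(K^mf(i,z)-K^mf(i,0)\big).$$

The $m$th term is at most $\beta^m\operatorname{Lip}(f)\|z\|$ in absolute value, so $|h(i,z)|\le c\|z\|$. Apply $K$ term by term. Since $K$ maps functions of $i$ alone to functions of $i$ alone,

$$Kh(i,z)-Kh(i,0)=h(i,z)-f(i,z)+f(i,0).$$

Thus $u=f+Kh-h$ depends only on $i$, and we obtain an analogue of (6):

$$f(X_t)=u(i_t)+\big(h(X_t)-h(X_{t+1})\big)+\big(h(X_{t+1})-Kh(X_t)\big).$$

By (1), the last term is a martingale difference bounded by $c(1+\|Z_t\|)$. Applying (F1), Lemma 1 and (F2) as in Section 4.1 gives

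$$\frac1t\sum_{k=1}^tf(X_k)\to\sum_i\xi_iu(i)=\int(f+Kh-h)\,d\pi=\int f\,d\pi\qquad\text{a.s.}$$

Here we used the invariance of $\pi$ and $E_\pi\|Z_0\|<\infty$.

Take a countable family of Lipschitz functions that is uniformly dense in the continuous functions on $S$ with compact support. Almost surely the convergence holds for the whole family, so the empirical distributions converge vaguely to $\pi$. Since $\pi$ is a probability measure, they converge weakly. ∎

## References

Benveniste, A., Métivier, M., and Priouret, P. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

Bertsekas, D. P. and Yu, H. Projected equation methods for approximate solution of large linear systems. *J. Computational and Applied Mathematics*, 227(1):27–50, 2009.

Brandt, A. The stochastic equation $Y_{n+1}=A_nY_n+B_n$ with stationary coefficients. *Adv. Appl. Probab.*, 18:211–220, 1986.

Chow, Y. S. Local convergence of martingales and the law of large numbers. *Ann. Math. Statist.*, 36:552–558, 1965.

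Gordin, M. I. The central limit theorem for stationary processes. *Soviet Math. Dokl.*, 10:1174–1176, 1969.

Hall, P. and Heyde, C. C. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

Liu, S. D., Chen, S., and Zhang, S. The ODE method for stochastic approximation and reinforcement learning with Markovian noise. *J. Machine Learning Research*, 26, 2025. arXiv:2401.07844.

Nedić, A. and Bertsekas, D. P. Least squares policy evaluation algorithms with linear function approximation. *Discrete Event Dyn. Syst.*, 13:79–110, 2003.

Norris, J. R. *Markov Chains*. Cambridge University Press, 1997.

Sutton, R. S. and Barto, A. G. *Reinforcement Learning*. MIT Press, 1998.

Tsitsiklis, J. N. and Van Roy, B. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Contr.*, 42(5):674–690, 1997.

Vervaat, W. On a stochastic difference equation and a representation of non-negative infinitely divisible random variables. *Adv. Appl. Probab.*, 11:750–783, 1979.

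Yu, H. Convergence of least squares temporal difference methods under general conditions. In *Proc. the 27th ICML*, 2010.

Yu, H. Least squares temporal difference methods: An analysis under general conditions. *SIAM J. Control Optim.*, 50(6):3310–3343, 2012.

Yu, H. On convergence of emphatic temporal-difference learning. In *Proc. the 28th COLT*, pp. 1724–1751, 2015. Longer version: arXiv:1506.02582.

Yu, H. On convergence of some gradient-based temporal-differences algorithms for off-policy learning. arXiv:1712.09652, 2017.

Yu, H., Mahmood, A. R., and Sutton, R. S. On generalized Bellman equations and temporal-difference learning. *J. Machine Learning Research*, 19, 2018. arXiv:1704.04463.
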